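# Clustering When Only the Cost of a Sample Can Be Trusted

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackermann, Blömer and Sohler gave a linear time approximation scheme for the $k$-median problem under every dissimilarity measure for which the 1-median of a constant size random sample is nearly optimal for the whole set. We show that the median of the sample need not be good. Under a relaxed triangle inequality, it suffices that the optimal *cost* of the sample is nearly unbiased. A $(1+\epsilon)$-optimal partition can then be found in linear time. Our hypotheses, including the triangle inequality, follow from theirs and are strictly weaker. Under their original hypothesis with sample size $m$, we also reduce the running time from $n2^{\mathcal O(mk\log(mk/\epsilon))}$ to $\mathcal O(nk)+2^{\mathcal O(mk\log(mk/\epsilon))}$. As applications, we obtain an approximation scheme for the trace norm whose exponent does not depend on the dimension, and, assuming Gap-ETH, we determine the Banach spaces that admit such schemes under all bounded distortions of the norm.

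## 1 Introduction

Finding one representative for a set of objects is often easy, whereas splitting the set into $k$ well represented groups is hard. It is therefore natural to ask for which dissimilarity measures the second task reduces to the first.

The standard reduction guesses a small sample from each optimal cluster and computes a center from it. This requires the center to serve objects that were not sampled. However, a sample also provides a number, namely its own optimal cost. This number can be accurate even when the center is useless, and its accuracy is often easy to prove by duality. In this paper we show that such numbers are enough for clustering.

### 1.1 Related work.

Kumar, Sabharwal and Sen [16] gave linear time approximation schemes for Euclidean $k$-means and $k$-median. Ackermann, Blömer and Sohler [3] extended them to all measures with the sampling property recalled below. The journal version of [3] has running time $n2^{\mathcal O(mk\log(mk/\epsilon))}$, where $m$ is the sample size.

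Bounds in which the exponential term is added to a linear term are known for particular measures, such as squared Euclidean distances [10] and Bregman divergences similar to a Mahalanobis distance [2]. Jaiswal, Kumar and Sen [14] use adaptive sampling for measures that have the sampling property together with further properties, among them a relaxed triangle inequality.

Buchin, Driemel and Rohde [8] replace the sampling property by a subroutine that lists candidate centers for large subsets. Abbasi et al. [1] give parameterized schemes for metrics of bounded scatter dimension. Both frameworks search through explicitly constructed centers.

On the negative side, $k$-median in $\ell_\infty$ is $\mathcal{NP}$-hard to approximate within any factor below 2 for a suitable constant $k$ [9], although its 1-median problem is a linear program. Exponential dependence on $k/\epsilon$ is conditionally necessary already in Euclidean space [15].

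### 1.2 The generalized k-median problem.

Let $\mathrm D:\Delta\times\Delta\to\mathbb R_{\ge0}$ vanish exactly on the diagonal. The input is a multiset $P$ of $n$ objects from $\Delta$. Repeated points are allowed in all hypotheses below; they also occur in [3, Section 3.3]. We write $\mathrm D(P,C)=\sum_{p\in P}\min_{c\in C}\mathrm D(p,c)$, and $opt_k(P)$ for the minimum over all sets $C$ of at most $k$ centers. We assume that such minima are attained.

For a finite set $x$ with nonnegative weights, $\mathrm D(x,c)$ is the weighted sum, and we abbreviate $f(x)=opt_1(x)$. Weighted sets can be added and scaled. The function $f$ is monotone, positively homogeneous and superadditive, that is, $f(x+y)\ge f(x)+f(y)$. Moreover, $opt_k(P)$ is the minimum of $\sum_i f(P_i)$ over all partitions of $P$ into $k$ possibly empty parts.

The hypothesis of [3, Theorem 1.1] is the *$[\gamma,\delta]$-sampling property* with $\gamma=\epsilon/3$. It asks that an optimal 1-median $\Gamma(S)$ be computable in time depending only on $|S|$, and that for some $m$ and every $P$, a multiset $S$ of $m$ independent uniform samples from $P$ satisfy
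$$\Pr\big[\mathrm D(P,\Gamma(S))\le(1+\gamma)\,opt_1(P)\big]\ge1-\delta .$$
We regard $\delta<1$ as a fixed constant. An *operation* is an arithmetic step, the drawing of a random number, an evaluation of $\mathrm D$, or a call to the assumed 1-median routine.

### 1.3 Our results.

Let $\underline{\mathrm D}(x,y)=\min\{\mathrm D(x,y),\mathrm D(y,x)\}$.

**Theorem 1.1.** *Let $k,m,K\in\mathbb N$, $\gamma\ge0$ and $0<\epsilon<1$. Assume the following.*

*a) $\mathrm D(x,z)\le K\big(\underline{\mathrm D}(x,y)+\underline{\mathrm D}(y,z)\big)$ for all $x,y,z\in\Delta$.*

*b) The number $opt_1(x)$ of a weighted set $x$ with $j$ points can be approximated within a factor $1+\xi$ in time depending only on $j$ and $\xi$.*

*c) For every $P$, a uniform sample multiset $S$ of size $m$ satisfies*
$$\frac{opt_1(P)}{|P|}\le(1+\gamma)\,\frac{\mathbb E[opt_1(S)]}{m}.$$

*Then, with probability at least $\frac12$, one can compute a partition $P_1,\dots,P_k$ of an input $P$ of size $n$ with*
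$$\sum_i opt_1(P_i)\le(1+\gamma)(1+\epsilon)\,opt_k(P).$$
*The expected number of operations is at most $nL+2^L$, where $L=(2Kmk/\epsilon)^{\mathcal O(1)}$. All calls to b) have $j,1/\xi\le L$.*

We call c) the *cost sampling property*. The reverse inequality always holds with factor 1. If centers are wanted, one applies any 1-median approximation algorithm once to each $P_i$.

The next theorem relates this result to [3] and improves the running time under the original hypothesis.

**Theorem 1.2.** *(i) If $\mathrm D$ has the $[\gamma,\delta]$-sampling property for every $\gamma>0$, then it satisfies a) and b), and it satisfies c) for every $\gamma>0$. The converse is false.*

*(ii) If $\mathrm D$ has the $[\epsilon/3,\delta]$-sampling property with sample size $m$, where $0<\epsilon<1$, then $k$ centers of cost at most $(1+\epsilon)opt_k(P)$ can be found with probability at least $\frac45$ using $\mathcal O(nk)+2^{\mathcal O(mk\log(2mk/\epsilon))}$ operations.*

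The constant in the term $\mathcal O(nk)$ is absolute.

### 1.4 New clustering algorithms.

Theorem 1.1 has the following consequences.

- The $k$-median problem for $d\times d$ matrices under the trace norm has a $(1+\epsilon)$-approximation in time $n(dk/\epsilon)^{\mathcal O(1)}+d^{\mathcal O(1)}2^{(k/\epsilon)^{\mathcal O(1)}}$. We know of no earlier scheme whose exponential term is independent of $d$.
- The reduction from $k$-median to 1-median is dimension-free for all norms whose duals have a fixed nontrivial Rademacher type and type constant.
- Assuming Gap-ETH, nontrivial type is also necessary if bounded distortions of the norm are allowed (Theorem 4.1). In this setting, this answers the question of [3, Section 4] about necessary and sufficient conditions.

### 1.5 Our techniques.

We replace centers by *price functions*. The price of a point is, up to scaling, the increase in optimal cost when the point joins a guessed sample. Such prices can mislead, since points that are cheap one at a time may be expensive together. We therefore add a Poisson sample of unlabeled input points to the guessed sample. A small sample from any set $Q$ is statistically hidden in this noise, so its marginal costs nearly add up in expectation. Superadditivity and c) then show that the total price of $Q$ nearly bounds $opt_1(Q)$ from above.

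Several ingredients come from earlier work. Enumerating the labels of a sample is standard for dense problems and for clustering [5, 11]. Integrating marginal costs along a ray is the idea of Aumann–Shapley pricing [7]. Poisson noise has been used to hide a sample in smoothed online learning [13]. We also use adaptive seeding [4, 6], sensitivity sampling [17] and the sample compression argument [18].

### 1.6 Organization.

Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2 and verifies the cost sampling property for norms. Section 4 gives the characterization and discusses limitations.

## 2 Algorithm for measures with the cost sampling property

Throughout this section we write $opt=opt_k(P)$ and fix optimal centers $C^*=\{c_1,\dots,c_k\}$ with clusters $Q_1,\dots,Q_k$. Repeating a center if necessary, we assume that each $c_i$ is a nearest center of some input point.

### 2.1 Importance sampling.

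The first lemma adapts [4, 6] and uses only a).

**Lemma 2.1.** *Let $\rho=50K^5$. With $\mathcal O(nk)+2^{\mathcal O(k)}$ operations one can find $A\subseteq P$ with $|A|\le k$ such that $\mathrm D(P,A)\le\rho\cdot opt$ with probability at least $\frac9{10}$.*

*Proof.* Start with a set $A_0$ containing one input point. Then, $40k$ times, add a point $x$ drawn with probability proportional to $\mathrm D(x,A_0)$, stopping if the cost is zero.

Let $Q$ be an optimal cluster. Averaging a) over $Q$ gives
$$\mathrm D(x,A_0)\le\frac K{|Q|}\big(\mathrm D(Q,x)+\mathrm D(Q,A_0)\big),\qquad \sum_{x\in Q}\mathrm D(Q,x)\le2K|Q|f(Q).$$
Conditioned on $x\in Q$, the expected new cost of $Q$ is therefore at most
$$\sum_{x\in Q}\frac{\mathrm D(x,A_0)}{\mathrm D(Q,A_0)}\min\{\mathrm D(Q,A_0),\mathrm D(Q,x)\}\le4K^2f(Q).$$
Call $Q$ settled if $\mathrm D(Q,A_0)\le8K^2f(Q)$. While $\mathrm D(P,A_0)>16K^2opt$, a step hits an unsettled cluster with probability at least $\frac12$, and then settles it with probability at least $\frac12$. This phase lasts at most $4k$ steps in expectation. Hence, with probability at least $\frac9{10}$, we end with $\mathrm D(P,A_0)\le16K^2opt$.

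Move every point to its nearest element of $A_0$, obtaining a weighted set $w$. By exhaustive search, find the best set $A\subseteq A_0$ of at most $k$ centers for $w$. By a), $\mathrm D(w,C^*)\le17K^3opt$. Replacing each $c_i$ by the $b\in A_0$ that minimizes $\mathrm D(b,c_i)$ loses a factor of at most $2K$. Thus $\mathrm D(w,A)\le34K^4opt$, and $\mathrm D(P,A)\le K(\mathrm D(P,A_0)+\mathrm D(w,A))\le\rho\cdot opt$. □

If $\mathrm D(P,A)=0$, we are done. Otherwise we scale $\mathrm D$ so that $\mathrm D(P,A)=1$. If the lemma succeeds, then $1/\rho\le opt\le1$. Let $n_b$ be the number of points assigned to $b\in A$. For a point $p$ assigned to $b$, put
$$\pi(p)=\frac{\mathrm D(p,b)}2+\frac1{2|A|n_b}.$$
This is a probability distribution on $P$, and $\mathrm D(p,b)+1/n_b\le2k\pi(p)$. For any finite $C\subseteq\Delta$, averaging a) over the points assigned to $b$, and then applying a) once more, gives
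$$\mathrm D(b,C)\le\frac{K(1+\mathrm D(P,C))}{n_b},\qquad \mathrm D(p,C)\le2kK^2\big(1+\mathrm D(P,C)\big)\pi(p).\tag{2.1}$$

Next we extend c) to nonuniform samples. An *atom* is a single weighted point.

**Lemma 2.2.** *Let $0<\zeta<1$, and let $W$ consist of independent Poisson numbers of copies of finitely many atoms. Suppose that $x=\mathbb E[W]$ has total weight $h>0$ and that its weights have rational ratios. If every atom has weight at most $\omega=\zeta h/m$, then $(1-\zeta)f(x)\le(1+\gamma)\mathbb E[f(W)]$.*

*Proof.* Keep each atom of $W$ independently with probability equal to its weight divided by $\omega$, and give the kept atoms weight $\omega$. The result $W'$ satisfies $\mathbb E[W'\mid W]=W$. Since $f$ is a minimum of linear functions, $\mathbb E[f(W')]\le\mathbb E[f(W)]$.

The set $W'$ consists of $N$ independent samples from $x/h$, where $N$ is Poisson with mean $m/\zeta$. The distribution $x/h$ is uniform on some multiset. Splitting the samples into $\lfloor N/m\rfloor$ groups of size $m$, superadditivity and c) give
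$$(1+\gamma)\mathbb E[f(W')]\ge\omega\,\mathbb E[N-m]\,\frac{f(x)}h=(1-\zeta)f(x).\qquad\square$$

### 2.2 The algorithm.

We use the following parameters, which we have not optimized:
$$\zeta=\frac1{\lceil200k\rho/\epsilon\rceil},\quad \Lambda=\frac{18kK^3}\zeta,\quad B=5K\Lambda^2,\quad \eta=\frac\zeta{4K\Lambda},\quad \mu=\frac{\Lambda Bm}{\zeta^2},\quad s=\frac{4\mu^2B^2}{\eta\zeta^2}.$$

**Anchors.** An *anchor* $(a,M)$ is a point $a\in P$ with a weight $M$ that is a power of two in $[\zeta/(4K),2n]$. Its *envelope* is
$$E=\{p\in P:\ \mathrm D(p,a)+1/M\le\Lambda\pi(p)\}.$$
A $k$-tuple of anchors is *admissible* if for each $b\in A$ there is an $i$ with
$$\mathrm D(b,a_i)+1/M_i\le 9K^2/(\zeta n_b).$$
In that case every $p$ assigned to $b$ satisfies
$$\mathrm D(p,a_i)+1/M_i\le K\big(\mathrm D(p,b)+9K^2/(\zeta n_b)\big)\le\Lambda\pi(p).$$
So the envelopes of an admissible tuple cover $P$.

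**Prices.** Fix an anchor. Its *items* are the points of $E$, each with weight 1, and one extra item $*$. The item $*$ is the point $a$ with weight $M$, and we set $\pi(*)=1$. Let $w(e)$ denote the weight of an item $e$, and let $\mathrm D(e,\cdot)$ include this weight. Then
$$\mathrm D(e,a)\le\Lambda\pi(e),\qquad w(e)\le\Lambda M\pi(e),\qquad\sum_e\pi(e)\le2.\tag{2.2}$$

The atom $\hat e$ is the item $e$ scaled by $1/(s\pi(e))$. For a nonnegative function $t$ on the items, let $Z(t)$ contain $\mathrm{Poisson}(s\pi(e)t(e))$ copies of $\hat e$, independently for each $e$. Thus $\mathbb E[Z(t)]=\sum_et(e)e$.

For a collection $y$ of $|y|$ such atoms, define
$$F(y)=f(Ma+y),\qquad \partial_y(e)=s\big(F(y+\hat e)-F(y)\big).$$
Let $U=Z(\eta)$, where $\eta$ denotes the constant function. The *price* of an item is
$$g_y(e)=\pi(e)\,\mathbb E_U[\partial_{y+U}(e)].$$
Points outside $E$ have price $\infty$. We write $g_y(Q)=\sum_{p\in Q}g_y(p)$. A *candidate* is an anchor together with a collection $y$ of at most $2s$ atoms.

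For $p\in E$, the *estimated price* $\tilde g_y(p)$ is $\pi(p)$ times the average of $B^2/\zeta^2$ independent trials. A trial draws $U$ and returns 0 if $|U|>2s$. Otherwise it computes $\partial_{y+U}(p)$ by two calls to b) with $\xi=\zeta/(10\Lambda s)$. Outside $E$ the estimate is $\infty$. Every estimate uses fresh randomness.

> **PriceCluster**$(P,k)$
>
> 1. Compute $A$ and $\pi$.
> 2. Let $R=\lceil(4/\zeta)\ln(40k)\rceil$. Draw multisets $X_0,\dots,X_R$, each containing $\mathrm{Poisson}(s\pi(p))$ copies of each $p\in P$, all independently. Abort if their total size exceeds $20(R+1)s$.
> 3. Form all candidates with $a\in A\cup X_0$ whose atoms correspond to a sub-multiset of $X_1+\dots+X_R$ inside the envelope.
> 4. For each $k$-tuple of candidates with admissible anchors, estimate its *value* $\sum_p\min_ig_i(p)$ by averaging $\min_i\tilde g_i(p)/\pi(p)$ over independent samples $p\sim\pi$. Select the tuple with the smallest estimate.
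> 5. Assign each $p\in P$ to the part $P_i$ for which $\tilde g_i(p)$ is smallest.

*Figure 1: The clustering algorithm. Here $g_i$ is the price function of the $i$-th candidate. The number of samples in step 4 is fixed in Claim 2.2.*

### 2.3 Comparison with the algorithm of [3].

In [3], each candidate is a center $c$, and the inequality $f(Q)\le\mathrm D(Q,c)$ for all $Q$ is automatic. Our prices need not be the distances to any center, so the corresponding inequality has to be proved. This is the only place where c) is used. In exchange, the existence of a candidate that is cheap on a given cluster, which is a hypothesis in [3], now follows from a telescoping argument.

### 2.4 Analysis for a single cluster.

Fix an anchor $(a,M)$ with envelope $E$.

**Lemma 2.3.** *For every candidate and item, $\mathbb E[\partial_{y+U}(e)^2]\le B^2$ and $0\le g_y(e)\le B\pi(e)$. For $p\in E$ we have $|\tilde g_y(p)|\le2B\pi(p)$ and $\mathbb E|\tilde g_y(p)-g_y(p)|\le3\zeta\pi(p)$.*

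*Proof.* Let $z$ be any collection of atoms and let $c$ be optimal for $Ma+z$. By (2.2),
$$M\,\mathrm D(a,c)\le F(z)\le\mathrm D(z,a)\le\Lambda|z|/s.$$
Hence
$$0\le\partial_z(e)\le\frac{\mathrm D(e,c)}{\pi(e)}\le K\,\frac{\mathrm D(e,a)+w(e)\mathrm D(a,c)}{\pi(e)}\le K\Lambda\Big(1+\frac{\Lambda|z|}s\Big).$$
The number $|U|$ is Poisson with mean at most $s$, so $\mathbb E|U|^2\le2s^2$. Together with $|y|\le2s$, this gives the first two bounds.

A trial only evaluates $F$ on at most $4s+1$ atoms, where $F\le5\Lambda$. Its numerical error is thus at most $\zeta$, and its absolute value is at most $2B$. By Chebyshev's inequality, $\Pr[|U|>2s]\le1/s$. By Cauchy–Schwarz, truncation therefore changes the mean by at most $B/\sqrt s\le\zeta$. Finally, the average of the exact truncated trials has standard deviation at most $\zeta$. □

If $N$ is Poisson with mean $\lambda$ and $\phi$ grows at most linearly, termwise differentiation gives $\frac{d}{d\lambda}\mathbb E[\phi(N)]=\mathbb E[\phi(N+1)-\phi(N)]$. Applying this to each item yields
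$$\mathbb E\big[F(y+Z(\eta+\theta t))\big]-\mathbb E\big[F(y+U)\big]=\int_0^\theta\sum_et(e)\pi(e)\,\mathbb E\big[\partial_{y+Z(\eta+ut)}(e)\big]\,du.\tag{2.3}$$

The next lemma is the central step. It holds for all subsets of the envelope, so it applies to the parts chosen by the algorithm.

**Lemma 2.4 (prices cover costs).** *For every candidate and every $Q\subseteq E$,*
$$(1-\zeta)f(Q)\le(1+\gamma)\big(g_y(Q)+3\zeta\big).$$

*Proof.* Let $t$ equal 1 on $Q$, $\zeta/B$ on $*$, and 0 elsewhere. Put $\theta=\mu/s$, and let $W=Z(\theta t)$ be independent of $U$.

The mean of $W$ is $\theta\big(Q+(\zeta M/B)a\big)$, whose total weight $h$ is at least $\theta\zeta M/B$. By (2.2) and the choice of $\mu$, each atom has weight at most $\Lambda M/s\le\zeta h/m$. Lemma 2.2 and monotonicity give
$$(1-\zeta)\,\theta f(Q)\le(1+\gamma)\,\mathbb E[f(W)].\tag{2.4}$$
By superadditivity, $f(W)\le F(y+U+W)-F(y+U)$. So $\mathbb E[f(W)]$ is at most the integral in (2.3).

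For $0\le u\le\theta$, let $\ell$ be the likelihood ratio of the atom counts of $Z(\eta+ut)$ with respect to those of $U$. The likelihood ratio of $\mathrm{Poisson}(\lambda')$ with respect to $\mathrm{Poisson}(\lambda)$ has second moment $\exp((\lambda'-\lambda)^2/\lambda)$. By independence,
$$\mathbb E_U[(\ell-1)^2]=\exp\Big(\sum_e\frac{s\pi(e)u^2t(e)^2}\eta\Big)-1\le\exp\Big(\frac{2\mu^2}{s\eta}\Big)-1\le\frac{\zeta^2}{B^2}.$$
Cauchy–Schwarz and Lemma 2.3 now give
$$\mathbb E[\partial_{y+Z(\eta+ut)}(e)]\le\mathbb E[\partial_{y+U}(e)]+\zeta .$$
Hence the integrand in (2.3) is at most $g_y(Q)+(\zeta/B)g_y(*)+2\zeta\le g_y(Q)+3\zeta$. Substituting into (2.4) and dividing by $\theta$ proves the lemma. □

**Lemma 2.5 (cheap candidates exist).** *Let $Q\subseteq E$ and $c\in\Delta$ satisfy $\mathrm D(Q,c)\le1$ and $M\,\mathrm D(a,c)\le\zeta$. Draw $u$ uniformly from $[0,1]$ and let $y=Z(u\mathbf 1_Q)$. With probability at least $\zeta/4$, both $|y|\le2s$ and $g_y(Q)\le\mathrm D(Q,c)+3\zeta$.*

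*Proof.* Apply (2.3) with the empty collection, $t=\mathbf 1_Q$ and $\theta=1$. Since $F\ge0$,
$$\mathbb E[g_y(Q)]\le\mathbb E[F(Z(\eta+\mathbf 1_Q))]\le M\,\mathrm D(a,c)+\mathrm D(Q,c)+\eta\sum_e\mathrm D(e,c).$$
By a) and (2.2), $\mathrm D(e,c)\le2K\Lambda\pi(e)$. So the right side is at most $\mathrm D(Q,c)+2\zeta$. Prices are nonnegative, and Markov's inequality gives the price bound with probability at least $\zeta/(1+3\zeta)\ge\zeta/2$. Finally, $\Pr[|y|>2s]\le1/s\le\zeta/4$. □

### 2.5 Analysis for k clusters.

*Proof of Theorem 1.1.* With probability at least $\frac6{10}$, Lemma 2.1 and Claims 2.1 and 2.2 below all succeed. Then $\sum_ig_i(P_i)\le opt+42k\zeta$. Each $P_i$ lies in the $i$-th envelope. Using Lemma 2.4, $opt\ge1/\rho$ and the choice of $\zeta$, we get
$$\sum_if(P_i)\le\frac{1+\gamma}{1-\zeta}\,(opt+45k\zeta)\le(1+\gamma)(1+\epsilon)\,opt .$$

**Claim 2.1.** *With probability at least $\frac9{10}$, the algorithm does not abort and some admissible tuple has value at most $opt+4k\zeta$.*

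*Proof.* Choose $a_i\in A\cup X_0$ to minimize $r_i=\mathrm D(a_i,c_i)$. Applying a) through a point served by $c_i$ shows that $r_i\le2K$. Hence there is a largest permitted weight $M_i$ with $M_ir_i\le\zeta$, and it satisfies $1/M_i\le2r_i/\zeta+1/n$. For every $z$ with $\mathrm D(z,c_i)\ge r_i$, it follows that
$$\mathrm D(z,a_i)+\frac1{M_i}\le\frac{4K}\zeta\,\mathrm D(z,c_i)+\frac1n.\tag{2.5}$$
By (2.1), each $b\in A$ has an index $i$ with $\mathrm D(b,c_i)\le2K/n_b$. So (2.5) shows that these anchors are admissible. Likewise, each $p\in Q_i$ has $\mathrm D(p,c_i)\le4kK^2\pi(p)$ and $1/n\le2k\pi(p)$. Thus $p$ lies in the $i$-th envelope $E_i$ unless $\mathrm D(p,c_i)<r_i$.

Order $P$ by $\mathrm D(\cdot,c_i)$, and consider the shortest initial segment of $\pi$-mass at least $\zeta/B$. The sample $X_0$ misses it with probability at most $e^{-s\zeta/B}\le1/(40k)$. If $X_0$ hits it, then $\pi(Q_i\setminus E_i)\le\zeta/B$.

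Now fix $X_0$. From each $X_j$ with $j\ge1$, we obtain the random collection of Lemma 2.5 by keeping each point of $Q_i\cap E_i$ with probability $u$. So, except with probability $(1-\zeta/4)^R\le1/(40k)$, step 3 forms a candidate with anchor $(a_i,M_i)$ and
$$g_i(Q_i\cap E_i)\le\mathrm D(Q_i,c_i)+3\zeta.$$

The remaining points have total mass at most $k\zeta/B$. Each lies in some envelope, where its price is at most $B\pi(p)$. The value of the tuple is therefore at most $opt+4k\zeta$. Step 2 aborts with probability at most $\frac1{20}$, and a union bound finishes the proof. □

**Claim 2.2.** *Suppose that step 4 considers $H\ge1$ tuples and uses $\Theta(B^2\zeta^{-2}\log(2H))$ samples for each. With probability at least $\frac8{10}$, the sum $\sum_ig_i(P_i)$ exceeds the smallest value of a tuple by at most $38k\zeta$.*

*Proof.* By Lemma 2.3 and admissibility, each sample in step 4 lies in $[-2B,2B]$, and its mean is within $3k\zeta$ of the value. By Hoeffding's inequality, with probability at least $\frac9{10}$ all estimates have error at most $4k\zeta$. The selected tuple is then within $8k\zeta$ of the best.

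In step 5, the price paid by $p$ exceeds $\min_ig_i(p)$ by at most $\sum_{i:\,p\in E_i}|\tilde g_i(p)-g_i(p)|$. The total excess has expectation at most $3k\zeta$. It is therefore at most $30k\zeta$ with probability at least $\frac9{10}$. □

*Proof of Theorem 1.1 (continued).* After linear preprocessing, a sample from $\pi$ takes constant time. We draw $U$ by sampling a Poisson number of points from $\pi$, discarding those outside the envelope, and adding the atoms of $*$. So one estimated price takes $L_0=(2Kmk/\epsilon)^{\mathcal O(1)}$ expected operations, and step 5 takes $nkL_0$.

For a suitable $L_1$ of the same form, $H\le2^{L_1}(\log2n)^k$. Since $(\log2n)^{k+1}\le(2k)^{\mathcal O(k)}\sqrt n$, steps 3 and 4 take $2^{\mathcal O(L_1)}\sqrt n\le n+2^{\mathcal O(L_1)}$ operations. □

## 3 Cost sampling for large classes of dissimilarity measures

### 3.1 Measures with the sampling property.

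No triangle inequality is assumed in [3]. We first show that the sampling property forces one.

**Lemma 3.1.** *Let $\mathrm D$ have the $[\gamma,\delta]$-sampling property with $\gamma\le1$ and sample size $m$. Put $N=\lfloor m/(1-\delta)\rfloor+1$. Then, for all $x,y,c\in\Delta$,*
$$\mathrm D(y,x)\le(1+\gamma)\big(\mathrm D(y,c)+N\,\mathrm D(x,c)\big).\tag{3.1}$$
*In particular, a) holds with $K=4N^2$.*

*Proof.* Let $P$ consist of $y$ and $N-1$ copies of $x$. With probability at least $1-m/N>\delta$, the sample contains only $x$, and its unique optimal median is $x$. This outcome must therefore be a successful one. So $\mathrm D(P,x)\le(1+\gamma)\mathrm D(P,c)$, which gives (3.1).

Taking $c=y$ shows that $\mathrm D(y,x)\le2N\,\mathrm D(x,y)$, that is, $\mathrm D\le2N\underline{\mathrm D}$. Inserting this into (3.1) proves a). □

The sampling property also implies that every nonzero weighted set $x$ has an $m$-tuple $T$ of its points with
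$$\mathrm D(x,\Gamma(T))\le(1+\gamma)f(x).\tag{3.2}$$
For rational weights, scale $x$ to a multiset. For real weights, pass to a limit, using that there are only finitely many tuples.

*Proof of Theorem 1.2 (ii).* By Lemma 3.1, we may compute $A$ and $\pi$ as in Section 2.1 with $K=\mathcal O(m^2)$. Suppose that Lemma 2.1 succeeds. By (2.1), every set $C$ of at most $k$ centers satisfies $\mathrm D(p,C)/\pi(p)\le4kK^2\rho\,\mathrm D(P,C)$.

Draw $r=\Theta\big((kK^2\rho/\epsilon)^2mk\log2n\big)$ points from $\pi$ and give each the weight $1/(r\pi(p))$. Consider $C^*$ and the at most $n^{mk}$ solutions $\{\Gamma(T_1),\dots,\Gamma(T_k)\}$ with $T_i\in P^m$. By Hoeffding's inequality, with probability at least $\frac9{10}$ the sample estimates all their costs within a factor $1\pm\epsilon/10$.

Try all $T_1,\dots,T_k$ from the sample, and return the solution that is cheapest on the sample. Apply (3.2) to the clusters that $C^*$ induces on the sample. It shows that the approximation ratio is at most
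$$(1+\epsilon/3)\,\frac{1+\epsilon/10}{1-\epsilon/10}\le1+\epsilon.$$
The search takes $\mathcal O(mk\,r^{mk+1})\le(2mk/\epsilon)^{\mathcal O(mk)}\sqrt n\le n+(2mk/\epsilon)^{\mathcal O(mk)}$ operations. □

**Lemma 3.2.** *If $\mathrm D$ has the $[\gamma,\delta]$-sampling property with $\gamma\le\frac1{20}$ and sample size $m$, then it satisfies c) with parameter $20\gamma$ and sample size $r=(m/\gamma)^{\mathcal O(1)}$.*

*Proof.* Let $c$ be optimal for $P$. We may assume that its cost is positive and scale so that $\mathrm D(P,c)=|P|$. Put $\lambda=6NK/\gamma^2$. Call $p$ *far* if $\mathrm D(p,c)>\lambda$, and *near* otherwise. At most a $1/\lambda$ fraction of $P$ is far. Let $\phi$ be the contribution of the far points to the average cost of $c$.

Let $S$ be a uniform sample of size $r\ge\max\{\lambda,m/\gamma\}$. Choose $\tilde c=\Gamma(T)$ for $S$ according to (3.2). Averaging a) over $S$ shows that both $\mathrm D(c,\tilde c)$ and $\mathrm D(\tilde c,c)$ are at most $3K\,\mathrm D(S,c)/r$.

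*Far points.* By (3.1),
$$\mathrm D(p,\tilde c)\ge(1-\gamma)\mathrm D(p,c)-3NK\,\mathrm D(S,c)/r .$$
For each sample point $p$, we have $\mathbb E[\mathbf 1_{p\text{ far}}\,\mathrm D(S,c)]\le1+r/\lambda$. So the expected cost of the far sample points under $\tilde c$ is at least $r(\phi-2\gamma)$.

*Near points.* Fix $c'$ with $\mathrm D(c',c)\le3K/\gamma$. By (3.1), $\mathrm D(p,c')\le(1+\gamma)\mathrm D(p,c)+\gamma\lambda$. Hence near points cost at most $3\lambda$ each, and far points contribute at most $\phi+2\gamma$ to the average cost of $c'$. That average is at least 1, so near points contribute at least $1-\phi-2\gamma$.

There are at most $r^m$ choices for the positions of $T$ in $S$. For each choice, condition on those positions and apply Hoeffding's inequality to the others. For a suitable $r=(m/\gamma)^{\mathcal O(1)}$, with probability at least $1-\gamma$, every $\Gamma(T)$ with $\mathrm D(\Gamma(T),c)\le3K/\gamma$ costs at least $r(1-\phi-4\gamma)$ on the near sample points. By Markov's inequality, $\tilde c$ satisfies this distance bound with probability at least $1-\gamma$. So its expected cost on the near sample points is at least $r(1-\phi-6\gamma)$.

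Adding the two bounds gives $(1+\gamma)\mathbb E[f(S)]\ge(1-8\gamma)r$. Hence $(1+20\gamma)\mathbb E[f(S)]\ge r$. □

*Proof of Theorem 1.2 (i).* Lemmas 3.1 and 3.2 give a) and c). For b), enumerate the tuples in (3.2) with $\gamma=\xi$.

To refute the converse, let $\Delta$ consist of the nonempty finite subsets of $\mathbb N$, and define
$$\mathrm D(x,c)=\begin{cases}0&\text{if }x=c,\\ 1-1/|c|&\text{if }x\subsetneq c,\\ 2&\text{otherwise.}\end{cases}$$
All nonzero values lie in $[\frac12,2]$, so a) holds with $K=4$. Every optimal median is a union of input sets, since it contains at least one input set and deleting superfluous elements lowers its cost. This gives b).

If $P$ consists of $n$ distinct singletons, then $opt_1(P)\le n$. However, every optimal median of a sample of size $m$ costs at least $2(n-m)$. So the sampling property fails for all $\gamma,\delta<1$ and all $m$.

It remains to verify c). Let $\phi=opt_1(P)/|P|$, which is at most 1, and let $j$ be a large integer.

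Suppose that $\phi\ge\frac1{16}$. An optimal median of $S$ that has more than $j$ elements and is not in $S$ costs at least $(1-1/j)\phi m$. Any other optimal median is a union of at most $j$ sample sets. Apply Hoeffding's inequality for each of the at most $m^j$ choices of positions. With probability $1-o(1)$, all these unions cost at least $(\phi-o(1))m$ on $S$, uniformly in $P$ as $m\to\infty$.

Suppose instead that $\phi<\frac1{16}$. Then an optimal center $c$ makes up more than $\frac78$ of $P$. It is optimal for $S$ whenever it makes up $\frac45$ of $S$. This has probability $1-o(1)$, even conditioned on any one sample point. Hence $\mathbb E[f(S)]\ge(1-o(1))\phi m$, again uniformly in $P$. □

### 3.2 Cost sampling for norms of nontrivial type.

Let $\mathrm D(x,y)=\|x-y\|$ on a finite-dimensional normed space. Then a) holds with $K=1$. Translate $P$ so that $0$ is an optimal median. By the subgradient optimality condition, there are functionals $u_p$ with
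$$\|u_p\|_*\le1,\qquad\langle u_p,p\rangle=\|p\|,\qquad\sum_{p\in P}u_p=0.$$
For a sample $S=(p_1,\dots,p_m)$, write $u_i=u_{p_i}$. These are independent and have mean zero.

An optimal median $c$ of $S$ satisfies $m\|c\|\le2\sum_i\|p_i\|$. Hence any $v_1,\dots,v_m$ in the dual unit ball, with average $\bar v$, satisfy
$$f(S)\ge\sum_i\langle v_i,p_i-c\rangle\ge\sum_i\langle v_i,p_i\rangle-2\|\bar v\|_*\sum_i\|p_i\|.\tag{3.3}$$

A norm has *type* $q\in(1,2]$ with constant $T_q\ge1$ if $\mathbb E\|\sum_i\pm x_i\|\le T_q(\sum_i\|x_i\|^q)^{1/q}$ for all finite sequences, where the signs are independent and uniform.

**Lemma 3.3.** *If the dual norm has type $q$ with constant $T_q$, then c) holds for $0<\gamma\le1$ with $m=\lceil(12T_q/\gamma)^{q/(q-1)}\rceil$.*

*Proof.* By symmetrization, $\mathbb E\|\sum_{l\ne i}u_l\|_*\le2T_qm^{1/q}$. Thus $\mathbb E[\|\bar u\|_*\mid p_i]\le3T_qm^{1/q-1}\le\gamma/4$. Taking $v_i=u_i$ in (3.3) gives $\mathbb E[f(S)]\ge(1-\gamma/2)\,m\,opt_1(P)/|P|$. □

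This covers the Schatten $p$-norms for each fixed $1<p<\infty$, by [21]. It gives no dimension-free bound for $p=1$.

### 3.3 Cost sampling for the trace norm.

The trace norm $\|\cdot\|_1$ of a real or complex matrix is the sum of its singular values. Under the pairing $\langle u,p\rangle=\operatorname{Re}\operatorname{tr}(u^*p)$, its dual is the operator norm. The average $\bar u$ may have large operator norm, but we can remove the directions responsible for this.

**Lemma 3.4.** *In every dimension, the trace norm satisfies c) for $0<\gamma\le1$ with $m=\lceil(8/\gamma)^4\rceil$.*

*Proof.* Let $\alpha=m^{-1/4}$. Let $\Pi$ and $\Pi'$ project onto the spans of the left and right singular vectors of $\bar u$ whose singular values exceed $\alpha$. Put $v_i=(I-\Pi)u_i(I-\Pi')$. Then $\|v_i\|_*\le1$, $\|\bar v\|_*\le\alpha$, and
$$\langle v_i,p_i\rangle\ge\|p_i\|_1-\|\Pi p_i\|_1-\|p_i\Pi'\|_1 .$$
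Condition on $p_i$, and let $p_i=\sum_j\sigma_ja_jb_j^*$ be its singular value decomposition. Then
$$\|\Pi p_i\|_1\le\sum_j\sigma_j\|\Pi a_j\|_2\le\frac1\alpha\sum_j\sigma_j\|\bar u^*a_j\|_2 .$$
All vectors $u_l^*a_j$ have length at most 1. Those with $l\ne i$ are independent and have mean zero. Hence $\mathbb E[\|\bar u^*a_j\|_2^2\mid p_i]\le1/m$, and $\mathbb E[\|\Pi p_i\|_1\mid p_i]\le\alpha\|p_i\|_1$. The same bound holds for $p_i\Pi'$.

Now (3.3) gives $\mathbb E[f(S)]\ge(1-4\alpha)\,m\,opt_1(P)/|P|$, and $4\alpha\le\gamma/2$. □

**Corollary 3.1.** *For $n$ matrices of size $d\times d$ under the trace norm, with arbitrary matrices as centers, $(1+\epsilon)$-approximate $k$-medians can be found with constant probability in $n(dk/\epsilon)^{\mathcal O(1)}+d^{\mathcal O(1)}2^{(k/\epsilon)^{\mathcal O(1)}}$ arithmetic operations.*

*Proof.* The weighted 1-median problem is convex. The distance from the centroid to an optimal median is at most the optimal average cost, so the centroid is a 2-approximation. Starting there, the ellipsoid method finds a $(1+\xi)$-approximation for $j$ matrices in $j(d\log(2/\xi))^{\mathcal O(1)}$ operations. Use this for b) and for the final parts, and apply Theorem 1.1 with all accuracies set to $\epsilon/7$. □

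## 4 Generalization and Discussion

For a real Banach space $X$, let $\mathcal N(X,C)$ be the class of finite-dimensional normed spaces that are isomorphic to a subspace of $X$ with distortion at most $C$. We use two published results.

- By Giesy [12] and Pisier [20], exactly one of the following holds. Either $X^*$ has type $q$ for some $q>1$, or $X$ contains every $\ell_1^d$ with distortion arbitrarily close to 1.
- By Manurangsi [19], the randomized Gap Exponential Time Hypothesis (Gap-ETH) excludes approximating Max $k$-Coverage within any constant factor above $1-1/e$ in time $h(k)\cdot\mathrm{poly}(\text{input size})$, for every function $h$. This holds even if $k$ sets are promised to cover the universe.

**Theorem 4.1.** *(i) If $X^*$ has type $q>1$, then for every $C$ and $\gamma>0$, all spaces in $\mathcal N(X,C)$ satisfy c) with a common sample size polynomial in $1/\gamma$. Hence Theorem 1.1 gives an approximation scheme for them whose number of operations is independent of the dimension.*

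*(ii) Otherwise, assuming randomized Gap-ETH, $k$-median on $\mathcal N(X,5)$ has no $1.1$-approximation in time $h(k)\cdot\mathrm{poly}(\text{input size})$. This holds even for norms whose weighted 1-median problem is a linear program of polynomial size.*

*Proof.* (i) The dual of a subspace of $X$ is a quotient of $X^*$. Type constants do not increase under quotients, and a distortion $C$ multiplies them by at most $C$. Apply Lemma 3.3.

(ii) Take a set system on $\{1,\dots,n\}$ with incidence matrix $G\in\{0,1\}^{n\times J}$, and suppose that $k$ sets cover the universe. By replicating all elements, assume that $n\ge120k$. On $\mathbb R^n\times\mathbb R^J$ define
$$\|(y,z)\|=\max\{\|y\|_1,\ \|z\|_1,\ \|2y+Gz\|_\infty\},$$
where $\|\cdot\|_1$ is now the $\ell_1$-norm. This norm lies between $\frac12$ and $2$ times the norm of $\ell_1^{n+J}$, so the space belongs to $\mathcal N(X,5)$. Its 1-median problem is a linear program of polynomial size.

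The input points are $(e_i,0)$. If set $j$ contains $i$, then $(e_i,0)$ has distance 1 from $(0,e_j)$. Hence $opt_k\le n$.

Consider a nonempty cluster $Q$ with center $(y,z)$ and cost $v$. Let $\theta$ be the largest fraction of $Q$ contained in one set. If $\|y\|_1>3$, then $v\ge2|Q|$. Otherwise,
$$v\ge\|z\|_1|Q|\qquad\text{and}\qquad v\ge\sum_{i\in Q}\big(2-2y_i-(Gz)_i\big)\ge(2-\theta\|z\|_1)|Q|-6 .$$
Adding $\theta$ times the first inequality to the second gives $(1+\theta)v\ge2|Q|-6$. Since $2/(1+\theta)\ge(3-\theta)/2$, in both cases $v\ge(3-\theta)|Q|/2-6$.

Given a partition of cost at most $1.1n$, choose the best set for each cluster. These sets cover at least $0.8n-12k\ge0.7n$ elements. As $0.7>1-1/e$, the claim follows. □

The factor $1+\gamma$ in Theorem 1.1 cannot be improved in general. Every metric satisfies c) with $m=2$ and $\gamma=1$, and factors below 2 are $\mathcal{NP}$-hard for $\ell_\infty$ [9].

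In [3, Property 4.1], $\Gamma(S)$ may be a bounded list of centers. For metrics this variant also implies c). Indeed, (3.1) then holds with $N=1$, and the list size only enters the union bound in Lemma 3.2. We do not cover that variant for measures without a triangle inequality.

Two questions remain. The polynomial $L$ has large degree, and we do not know whether cost sampling alone permits the exponent of Theorem 1.2. Also, Theorem 4.1 concerns classes closed under bounded distortion. The trace norm shows that a particular norm can be tractable without any uniform type bound, and a characterization for individual measures is still open.

## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. *FOCS*, 2023.

[2] M. R. Ackermann and J. Blömer. Coresets and approximate clustering for Bregman divergences. *SODA*, 2009.

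[3] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and non-metric distance measures. *SODA*, 2008; journal version in *ACM Transactions on Algorithms* 6(4), 2010. Numbering refers to the revision of February 4, 2008.

[4] A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for k-means clustering. *APPROX*, 2009.

[5] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.

[6] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.

[7] R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

[8] M. Buchin, A. Driemel, and D. Rohde. Approximating $(k,\ell)$-median clustering for polygonal curves. *SODA*, 2021.

[9] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. *SODA*, 2021.

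[10] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for k-means clustering based on weak coresets. *SoCG*, 2007.

[11] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani. Approximation schemes for clustering problems. *STOC*, 2003.

[12] D. P. Giesy. On a convexity condition in normed linear spaces. *Transactions of the AMS* 125, 1966.

[13] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. *NeurIPS*, 2022.

[14] R. Jaiswal, A. Kumar, and S. Sen. A simple $D^2$-sampling based PTAS for k-means and other clustering problems. *Algorithmica* 70, 2014.

[15] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[16] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM* 57(2), 2010.

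[17] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

[18] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[19] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). *SODA*, 2020.

[20] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris* 277, 1973.

[21] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Mathematica* 50, 1974.
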